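# Single-Target Graph Search: The Best Fixed-Parameter Approximation Has Base 1.3211, Assuming ETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the Single-Bounded problem of human-assisted graph search: choose $k$ reachability questions in an $n$-node DAG, all in advance, so that the largest set of nodes with identical answers is as small as possible. Parameswaran et al. proved the problem NP-hard and solved it by exhaustive search in time $n^{k+O(1)}$. We determine what a faster algorithm must give up. Let $\beta\approx1.3211$ solve $\beta\ln\beta=1/e$. Assuming the Exponential Time Hypothesis (ETH), no algorithm with running time $f(k)n^{O(1)}$ has approximation ratio $(\beta-\varepsilon)^k$. Assuming randomized Gap-ETH, time $f(k)n^{o(k)}$ does not suffice either. The base is exact, since we attain ratio $\beta^k$ in time $f(k)n^{O(1)}$ with $f$ doubly exponential. In polynomial time we obtain ratio $1.52^k$. We also give a randomized polynomial-time algorithm whose expected candidate set, for each fixed target, is at most $\beta^k$ times the optimal worst case.

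## 1. INTRODUCTION

In *human-assisted graph search*, introduced by Parameswaran, Das Sarma, Garcia-Molina, Polyzotis and Widom [15], a target node is hidden in a directed acyclic graph. A human can tell us whether the target is reachable from a node of our choice. Since answers from a crowd arrive slowly, the questions are posted together. The Single-Bounded problem asks for $k$ questions that leave the fewest candidates in the worst case.

For forests, [15] gives polynomial-time algorithms. For general DAGs, it proves NP-hardness and offers exhaustive search over all $k$-subsets. At the other extreme, $k$ questions have at most $2^k$ outcomes, so every choice is a $2^k$-approximation. We ask how close to the optimum one can come while avoiding exhaustive search.

EXAMPLE 1.1. *Let $\delta\approx0.218$. Suppose that $k$ good questions spread the nodes evenly over the answer vectors with at most $\delta k$ YES answers. There are about $2^{0.756k}$ such vectors, so each outcome leaves about a $2^{-0.756k}$ fraction of the nodes.*

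*Suppose there are also many decoy questions. Each returns YES on a $\delta$ fraction of the nodes, much as a good question does, but different decoys are independent. With $k$ decoys, the all-NO outcome leaves a fraction $(1-\delta)^k\approx2^{-0.354k}$. Mistaking decoys for good questions costs a factor of about $2^{0.402k}\approx1.321^k$.* □

We show that good questions can be hidden among such decoys, and that a fixed-parameter algorithm need never lose more than in this example. Our contributions are as follows:

- We rule out ratio $(\beta-\varepsilon)^k$ in time $f(k)n^{O(1)}$ under ETH, and in time $f(k)n^{o(k)}$ under randomized Gap-ETH, even on two-layer DAGs. (Section 4)
- We give a fixed-parameter algorithm with ratio $\beta^k$. More generally, the two bounds match in the exponent for every fixed rate, below one bit per question, at which the optimal questions gain information. (Section 5)
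- We give polynomial-time algorithms. One is optimal, unless P = NP, when $k$ is large and the optimum is promised to be at most $n/k^\alpha$ for a fixed non-integer $\alpha$. (Section 6)

To our knowledge, no nontrivial approximation ratio for Single-Bounded on general DAGs has been published. Earlier work, and the techniques we borrow from it, are discussed in Section 7.

## 2. DIMENSIONS

Three distinctions organize the results.

**Dimension 1: Fixed-Parameter/Polynomial.** A fixed-parameter algorithm runs in time $f(k)n^{O(1)}$. Throughout, $f$ is an arbitrary computable function.

**Dimension 2: Worst-Case/Per-Target.** The objective of [15] lets the target depend on the chosen questions. If the target is fixed first, as with an image waiting to be categorized, we may instead randomize and bound the expected number of candidates for each target.

**Dimension 3: Small/Large Budget.** A ratio exponential in $k$ is informative when $k=O(\log n)$. For larger budgets we measure the fraction of the nodes that remain.

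## 3. THE Single-Bounded PROBLEM

Let $G=(V,E)$ be a DAG with $n$ nodes, and let $1\le k\le n$. Write $\chi_q(v)=1$ (YES) if $v$ is reachable from $q$, including $v=q$, and $\chi_q(v)=0$ (NO) otherwise. For $N\subseteq V$, let
$$\mathsf{cand}(N,u)=\{v:\chi_q(v)=\chi_q(u)\text{ for all }q\in N\},\qquad \mathsf{wcase}(N)=\max_u|\mathsf{cand}(N,u)|.$$

DEFINITION 3.1 (SINGLE-BOUNDED [15]). *Find $N\subseteq V$ with $|N|\le k$ that minimizes $\mathsf{wcase}(N)$. We call the minimum $\mathsf{opt}$.*

Extra questions never hurt, so requiring $|N|=k$ gives the same problem. Note that $\mathsf{opt}\ge n/2^k$.

We write $\log$ for the base-2 logarithm and $H$ for binary entropy, with inverse taken in $[0,1/2]$. Let $\lambda\approx1.2785$ solve $(\lambda-1)e^\lambda=1$. Then
$$\beta=e^{\lambda-1}=\frac{1+e^\lambda}{e\lambda}.$$
The loss per question in Example 1.1 is
$$\Lambda(\delta)=H(\delta)+\log(1-\delta)=\delta\log\frac{1-\delta}{\delta}.$$
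This function is concave. Its derivative vanishes at $\delta^*=1-1/\lambda\approx0.2178$, where $\Lambda(\delta^*)=\log\beta\approx0.4017$.

DEFINITION 3.2 (RATE CURVE). *For $\gamma\in(0,1]$, let $\delta_\gamma=\min\{\delta^*,H^{-1}(\gamma)\}$ and $g(\gamma)=\gamma-\Lambda(\delta_\gamma)$. Equivalently,*
$$g(\gamma)=\begin{cases}-\log(1-H^{-1}(\gamma))&\text{if }\gamma\le H(\delta^*)\approx0.756,\\ \gamma-\log\beta&\text{otherwise.}\end{cases}$$

If $\mathsf{opt}=n2^{-\gamma k}$, the best questions are worth $\gamma$ bits each. We will see that a fixed-parameter algorithm can secure $g(\gamma)$ bits each, up to lower-order terms.

ETH states that 3SAT on $m$ variables has no $2^{o(m)}$-time algorithm. Randomized Gap-ETH states that, for some $\varepsilon_0>0$, no randomized $2^{o(m)}$-time algorithm distinguishes satisfiable formulas from those that are not $(1-\varepsilon_0)$-satisfiable.

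### 3.1 Summary of Results and Outline

| Time | Measure | Achievable | Not achievable |
|---|---|---|---|
| Fixed-parameter | $\mathsf{wcase}/\mathsf{opt}$ | $\beta^k$ | $(\beta-\varepsilon)^k$ (ETH) |
| Fixed-parameter | $\mathsf{wcase}/n$, given $\mathsf{opt}\le n2^{-\gamma k}$ | $O(k)\,2^{-g(\gamma)k}$ | $2^{-(g(\gamma)+\varepsilon)k}$ (ETH) |
| Polynomial | $\max_u\mathbb E\lvert\mathsf{cand}(N,u)\rvert/\mathsf{opt}$ | $\beta^k$ | $(\beta-\varepsilon)^k$ (randomized Gap-ETH) |
| Polynomial | $\mathsf{wcase}/\mathsf{opt}$ | $1.52^k$ | $(\beta-\varepsilon)^k$ (ETH) |
| Polynomial | $\mathsf{wcase}/n$, given $\mathsf{opt}\le n/k^\alpha$ and large $k$ | $e^{-\lceil\alpha\rceil}+\varepsilon$ | $e^{-\lceil\alpha\rceil}-\varepsilon$ (P ≠ NP) |

**Table 1: Summary of Results.** Here $\varepsilon>0$, $\gamma\in(0,1)$ and the non-integer $\alpha>0$ are constants.

Sections 4 and 5 establish the first two rows, and Section 6 completes the others. The body gives the constructions and statements. All proofs are in the Appendix.

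## 4. THE LOWER BOUND

THEOREM 4.1 (LOWER BOUND). *Fix $\gamma\in(0,1]$ and $\varepsilon>0$. Given a two-layer DAG with an isolated node $o$, consider the problem of distinguishing:*

1. *$\mathsf{opt}\le n2^{-(\gamma-\varepsilon)k}$;*
2. *$|\mathsf{cand}(N,o)|\ge n2^{-(g(\gamma)+\varepsilon)k}$ for every $N$ with $|N|\le k$.*

*Under ETH, it has no $f(k)n^{O(1)}$-time algorithm. Under randomized Gap-ETH, it has no randomized $f(k)n^{o(k)}$-time algorithm.*

COROLLARY 4.2 (RATIO). *Fix $1\le\beta'<\beta$. Under ETH, Single-Bounded has no $(\beta')^k$-approximation in time $f(k)n^{O(1)}$. Under randomized Gap-ETH, it has none in time $f(k)n^{o(k)}$, even if we only require $\mathbb E|\mathsf{cand}(N,u)|\le(\beta')^k\mathsf{opt}$ for each fixed $u$.*

### 4.1 The Source Problem

We reduce from a form of Label Cover whose constraints are grouped into partitions.

DEFINITION 4.3 ($(b,\eta)$-AGREEMENT). *An instance has $k$ slots, a nonempty label set $L_i$ for each slot $i$, a symbol set $\Sigma$, and a list of layouts. A layout partitions the slots into blocks of size $b$ and specifies a map $\pi_i:L_i\to\Sigma$ for each slot.*

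*A random pair is drawn by choosing uniformly a layout, one of its blocks, and an ordered pair $(i,i')$ of distinct slots in that block. We are promised that every set $I$ of $\mu k$ slots satisfies*
$$\Pr[i,i'\in I]\le\mu(\mu+\eta).\tag{1}$$
*The agreement of a labeling $(a_1,\dots,a_k)$ is $\Pr[\pi_i(a_i)=\pi_{i'}(a_{i'})]$. We must distinguish positive instances, where some labeling has agreement $1$, from negative instances, where every labeling has agreement at most $\eta$.*

LEMMA 4.4 (SOURCE HARDNESS). *Fix $b\ge2$ and $\eta>0$. Under ETH, $(b,\eta)$-Agreement on inputs of size $m$ has no $f(k)m^{O(1)}$-time algorithm. Under randomized Gap-ETH, it has no randomized $f(k)m^{o(k)}$-time algorithm.*

Appendix A.1 derives this from [10, 12, 16].

### 4.2 The Construction

Fix $\zeta\in(0,1)$ and rationals $\delta\in(0,1/2)$ and $\sigma\ge0$ with $\sigma+H(\delta)\le1$. Choose $b\ge2$ so large that the Hamming ball
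$$Y=\{y\in\{0,1\}^b: y\text{ has at most }\delta b\text{ ones}\}$$
has size at least $2^{(H(\delta)-\zeta)b}$. Next choose an integer $T$, and then $\eta>0$ and a prime $Q$, so that
$$3/T+\eta+T^4(\eta+1/Q)\le\zeta/b^2.\tag{2}$$

Take an instance of $(b,\eta)$-Agreement. Embed $\Sigma$ in the smallest vector space over $\mathbb F_Q$ that can hold it. A random *item* consists of the following independent choices:

- a type, which is *hard* with probability $2^{-\lceil\sigma k\rceil}$ and *easy* otherwise;
- a uniform vector $x\in\{0,1\}^k$;
- a uniform layout;
- a uniform linear function $h$ from the vector space to $\mathbb F_Q$;
- for each of the $k/b$ blocks $B$ and each $z\in\mathbb F_Q$, a uniform word $y_{B,z}\in Y$, whose coordinates are indexed by the slots of $B$ in increasing order.

There is a *probe* $(i,a)$ for every slot $i$ and label $a\in L_i$. On an easy item it answers $x_i$. On a hard item it answers coordinate $i$ of $y_{B,h(\pi_i(a))}$, where $B$ is the block containing $i$.

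Thus probes that agree read a common word, like the good questions of Example 1.1. Probes that disagree usually read independent words, like the decoys. The easy items let the good questions gain up to a full bit each.

LEMMA 4.5 (COMPLETENESS). *In a positive instance, there are $k$ probes under which every answer vector has probability at most $2\cdot2^{-(\sigma+H(\delta)-\zeta)k}$.*

LEMMA 4.6 (SOUNDNESS). *In a negative instance, for every set of at most $k$ probes, all of them answer NO with probability at least $\frac12\,2^{-(\sigma+\zeta)k}(1-\delta)^k$.*

The difficulty in Lemma 4.6 is that a solution may spend many probes on a few slots and so read whole words without finding a consistent labeling. Condition (1) makes this unprofitable. The DAG has the probes in one layer and many copies of each item in the other (Appendix A.4).

## 5. A MATCHING ALGORITHM

### 5.1 Blurring the Optimum

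Fix optimal questions $q_1^*,\dots,q_k^*$, and write $\chi_j^*=\chi_{q_j^*}$. For $p:V\to[0,1]$, put $p^{[1]}=p$ and $p^{[0]}=1-p$.

DEFINITION 5.1 (BLURRED WORST CASE). *For $x\in\{0,1\}^k$, let $A_x^*=\frac1k\sum_j(\chi_j^*)^{[x_j]}$. Define $\Psi=\max_x\sum_{v}A_x^*(v)^k$.*

A node whose optimal answer vector is at Hamming distance $d$ from $x$ contributes $(1-d/k)^k$ to the sum.

LEMMA 5.2 (COST OF BLURRING). *We have $\Psi\le(\beta^k-4^{-k})\,\mathsf{opt}$. If $\mathsf{opt}\le n2^{-\gamma k}$ with $\gamma\in(0,1]$, then also $\Psi\le(k+2)\,n2^{-g(\gamma)k}$.*

### 5.2 Matching the Blurred Worst Case

The algorithm keeps a *predictor* $p_j:V\to[0,1]$ for each unknown $\chi_j^*$. It tries to replace the predictors, one at a time, by real questions that resemble them on a short list of statistics. If the predictors are right about all the statistics, the replacement succeeds and nearly attains $\Psi$. Otherwise some predictor can be moved closer to the truth, and we branch over the possible corrections. The number of corrections needed depends only on $k$.

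Let $\langle u,w\rangle=\frac1n\sum_vu(v)w(v)$, $\xi=8^{-k}/(2k)$ and $D=k/(4\xi^2)$.

---
**Algorithm 1:** Single-Bounded DAG

Call Search$(\frac12,\dots,\frac12;\,0)$ and return the recorded set with the smallest $\mathsf{wcase}$.

**Search**$(p_1,\dots,p_k;\,d)$:

1. For each $x\in\{0,1\}^k$, let $A_x=\frac1k\sum_jp_j^{[x_j]}$. Start a list $W$ with the functions $A_x^{k-1}$.
2. For $j=1,\dots,k$:
   - For each $x$, add to $W$ the function $w_{j,x}=\prod_{i<j}\chi_{q_i}^{[x_i]}\prod_{i>j}p_i^{[x_i]}$.
   - Find a node $q_j$ with $|\langle\chi_{q_j}-p_j,w_{j,x}\rangle|\le\xi$ for all $x$. If there is none, go to step 4.
3. Record $\{q_1,\dots,q_k\}$.
4. If $d<D$, then for each $j$, each $w\in W$ and each sign, recurse at depth $d+1$ with $p_j$ replaced by $p_j\pm\xi w$, truncated pointwise to $[0,1]$.
---

THEOREM 5.3 (UPPER BOUND). *Algorithm 1 runs in time $2^{2^{O(k)}}n^{O(1)}$ and returns $N$ with $\mathsf{wcase}(N)\le\Psi+8^{-k}n$. Hence $\mathsf{wcase}(N)\le\beta^k\mathsf{opt}$. If $\mathsf{opt}\le n2^{-\gamma k}$ with $\gamma\in(0,1]$, then $\mathsf{wcase}(N)\le(k+3)\,n2^{-g(\gamma)k}$.*

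Sampling makes the dependence on the graph nearly linear.

COROLLARY 5.4 (SAMPLING). *Ratio $\beta^k+1$ can be attained with probability at least $1-1/n$ in time $2^{2^{O(k)}}(n+|E|)\log n$ on a word RAM.*

Under randomized Gap-ETH, the required exponent of the input size therefore jumps from 1 to $\Omega(k)$ as the base of the ratio drops below $\beta$.

## 6. POLYNOMIAL TIME

Our polynomial-time algorithms draw $k$ questions independently from a distribution found by convex programming. When the distribution is uniform on the optimal questions, the expected size of a fixed target's candidate set is one of the sums in Definition 5.1.

### 6.1 Small Budgets

THEOREM 6.1 (PER-TARGET). *A randomized polynomial-time algorithm returns at most $k$ questions $N$ such that $\mathbb E|\mathsf{cand}(N,u)|\le\beta^k\mathsf{opt}$ for every $u\in V$.*

By Corollary 4.2, the base is optimal under randomized Gap-ETH. To control all candidate sets at once, we use a higher moment.

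THEOREM 6.2 (WORST-CASE). *Single-Bounded has a deterministic polynomial-time $1.52^k$-approximation.*

### 6.2 Large Budgets

When the optimum shrinks the graph by a power of $k$, polynomial time can guarantee only a constant factor, unless P = NP. That factor is a step function of the power.

THEOREM 6.3 (LARGE BUDGETS). *Fix a non-integer $\alpha>0$ and $\varepsilon>0$. Consider instances with $\mathsf{opt}\le n/k^\alpha$ and $k$ above a sufficiently large constant. A deterministic polynomial-time algorithm finds $N$ with $\mathsf{wcase}(N)\le(e^{-\lceil\alpha\rceil}+\varepsilon)n$. Unless P = NP, none guarantees $\mathsf{wcase}(N)\le(e^{-\lceil\alpha\rceil}-\varepsilon)n$.*

## 7. RELATED WORK

The closest work is [15]. Its NP-hardness proof already uses a two-layer DAG and the all-NO outcome, and we keep both features. Later work on graph search mostly concerns adaptive questions, for which Tao, Li and Li [17] and Lu et al. [11] bound the number of rounds. Cong et al. [3] study the average case and list guarantees for batched questions on general DAGs as open. Our results concern a single batch.

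Our algorithms use only the fact that questions are binary tests, so they also apply to selecting $k$ binary attributes from a table. Two neighboring problems are Test Cover [4], which requires all pairs to be separated, and Partial VC Dimension [1], which maximizes the number of classes. Neither bounds the largest class under a fixed budget.

The lower bound follows the outline of Feige's reduction for maximum coverage [5]. That reduction was brought to the parameterized setting by Cohen-Addad et al. [2] and given a tight running-time bound by Manurangsi [12]. Deriving agreement soundness from ordinary soundness is an idea found in Moshkovitz [13], and hiding a query among dummies goes back to Feige and Kilian [6]. What we add is the product of Hamming balls over a partition of the slots, which produces a gap exponential in $k$ with the optimal base.

The correction step of Algorithm 1 is the potential argument behind weak regularity, due to Frieze and Kannan [8], in the bounded form of Trevisan, Tulsiani and Vadhan [18]. Here the functions being approximated are unknown, so the corrections are guessed. Rounding a convex program by $k$ independent draws was used by Nikolov [14] for the largest simplex problem.

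## 8. CONCLUSIONS AND FUTURE WORK

Assuming ETH, choosing questions in fixed-parameter time loses $\log\beta\approx0.4017$ bits per question in the worst case, and no more. We have not determined the best base for the worst-case objective in polynomial time. Under ETH it lies between $\beta$ and $1.52$. Algorithm 1 is also far from practical. A version running in time $2^{O(k)}n^{O(1)}$ would close this gap, because ratio $\beta^k$ is trivial once $\beta^k\ge n$.

# APPENDIX

## Outline

Appendix A proves the lower bound, B analyzes the fixed-parameter algorithm, and C treats polynomial time.

## A. The Lower Bound

### A.1 Proof of Lemma 4.4

A *projection game* is a bipartite graph with a label set at each vertex and, on each edge $e$, a map $\pi_e$ from left labels to right labels. Its value is the largest fraction of edges whose maps are respected by a labeling. We use three results.

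- **[12, Theorem 9, on the instances of Definition 2].** Assume randomized Gap-ETH, and fix $b\ge2$ and $\eta'>0$. Consider games of size $m$ with $k$ left vertices and one right vertex for each $b$-subset of them, adjacent to that subset. No randomized $f(k)m^{o(k)}$-time algorithm distinguishes value 1 from the following case: under every left labeling, less than an $\eta'$ fraction of the right vertices receive equal projections from two distinct neighbors.
- **[10, Theorem 1.2].** Assume ETH. For some $\varepsilon_0>0$, no algorithm that is fixed-parameter in the number of variables distinguishes satisfiable 2-CSP instances from those in which every assignment violates at least an $\varepsilon_0$ fraction of the constraints.
- **[16].** If a projection game has value at most $1-\varepsilon$, its $t$-fold parallel repetition has value at most $e^{-\Omega(\varepsilon^2t)}$, regardless of the label sets.

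PROOF. *Gap-ETH.* Use the first result with $\eta'=\eta/2$. Instances with $k<2b^2$ can be solved exhaustively. Otherwise, delete fewer than $b$ left vertices so that $b$ divides their number. At least half of the $b$-subsets survive, so the soundness bound at most doubles.

Let the remaining left vertices be the slots. Let the layouts be all partitions into $b$-sets, with the maps given by the game. A random block is a uniform $b$-subset, which gives completeness and soundness. A random pair is a uniform pair of distinct slots, which gives (1). The size grows by a factor depending only on $k$.

*ETH.* Take a 2-CSP instance with $k_0$ variables and $m$ constraints. If $m_{uv}$ constraints join variables $u$ and $v$, replace them by $\lceil k_0^2m_{uv}/m\rceil$ copies of their conjunction. This leaves at most $2k_0^2$ constraints and a gap of at least $\varepsilon_0/2$.

Form the game with constraints on the left, labeled by their satisfying pairs, and variables on the right. (Reject at once if some constraint is unsatisfiable.) Its value is 1 or at most $1-\varepsilon_0/4$. A constant number of repetitions gives a game of value 1 or at most $\eta/2$, whose graph has size bounded in terms of $k_0$.

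Put $r=\lceil1/\eta\rceil$, and let $\nu$ be the distribution of the left endpoint of a uniform edge. Consider the following experiment. Draw the right endpoint $v$ of a uniform edge. Then, independently for $s=1,\dots,b$, draw:

- a uniform edge $e_s$ at $v$ and a uniform index $\ell_s\in\{1,\dots,r\}$;
- an $r$-tuple $\tau_s$ of left vertices, whose entry $\ell_s$ is the left endpoint of $e_s$ and whose other entries are independent samples from $\nu$.

List the outcomes with even multiplicities proportional to their probabilities. Each listed outcome is a block of $b$ *seats*, and seat $s$ has *kind* $\tau_s$. Create as many slots of each kind as there are seats of that kind. A label of a slot is a tuple of labels for the $r$ entries of its kind.

The layouts are all kind-preserving bijections from slots to seats. The slot in seat $s$ uses the map $a\mapsto\pi_{e_s}(a_{\ell_s})$. The numbers of slots and layouts are bounded by a computable function of $k_0$. A game of value 1 gives a positive instance.

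For soundness, fix a labeling of the slots. The occupants of two seats are uniformly random distinct slots of the required kinds. Every kind that occurs has at least two slots. Hence the agreement is at most twice what it would be if the two occupants were drawn independently.

With independent occupants, the two symbols are independent given $v$. Each arises by choosing an edge at $v$, choosing a label by a random process that depends only on the left endpoint, and projecting. Use this process as the left strategy, and use an independent copy of the resulting symbol as the right strategy. These randomized strategies win exactly when the two symbols agree, which therefore has probability at most $\eta/2$. So the agreement is at most $\eta$.

To prove (1), let $\phi(\tau)$ be the fraction of the slots of kind $\tau$ that lie in $I$. A uniform seat has kind distributed as $\nu^r$, so $\mathbb E\phi=\mu$. Let $\phi_\ell(u)$ be the mean of $\phi$ given that entry $\ell$ equals $u$, and let $F=\frac1r\sum_\ell\phi_\ell$. Sampling without replacement only lowers the chance that both occupants lie in $I$. By Jensen's inequality,
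$$\Pr[i,i'\in I]\le\mathbb E_v\big(\mathbb E[\phi(\tau_1)\mid v]\big)^2\le\mathbb E_{u\sim\nu}F(u)^2\le\mu^2+\frac1r\sum_\ell\operatorname{Var}\phi_\ell .$$
The functions $\phi_\ell-\mu$, each applied to its own entry, are projections of $\phi-\mu$ onto mutually orthogonal subspaces. Thus $\sum_\ell\operatorname{Var}\phi_\ell\le\operatorname{Var}\phi\le\mu$, and (1) follows. □

### A.2 Proof of Lemma 4.5

PROOF. Take a labeling of agreement 1 and ask the probes $(i,a_i)$. On easy items the answer vector is uniform in $\{0,1\}^k$. On hard items, given the layout and $h$, the probes of each block read all coordinates of one word. The answer vector is then uniform on a set of size $|Y|^{k/b}$. So every vector has probability at most
$$2^{-k}+2^{-\sigma k}|Y|^{-k/b}\le2\cdot2^{-(\sigma+H(\delta)-\zeta)k}.\qquad\square$$

### A.3 Proof of Lemma 4.6

PROOF. Let $S_i$ be the set of labels probed at slot $i$, and let $c_i=|S_i|$. Then $\sum_ic_i\le k$. Given the layout and $h$, put $Z_i=h(\pi_i(S_i))$. We first show that, over a random pair and a random $h$,
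$$\mathbb E|Z_i\cap Z_{i'}|\le\zeta/b^2.\tag{3}$$
Each of $i,i'$ is a uniform slot, and $|Z_i\cap Z_{i'}|\le\min(c_i,c_{i'})$. The following three cases cover all pairs.

*Case 1: both counts exceed $T$.* Let $\mu_t$ be the fraction of slots with $c_i\ge t$. Then $\sum_{t\ge1}\mu_t\le1$ and $\mu_{T+1}\le1/T$. By (1), this case contributes at most
$$\sum_{t\ge1}\Pr\big[c_i,c_{i'}\ge\max(t,T+1)\big]\le\sum_{t\ge1}\mu_t\,(1/T+\eta)\le1/T+\eta.$$

*Case 2: one count is at most $T$ and the other exceeds $T^2$.* By Markov's inequality this has probability at most $2/T^2$, so it contributes at most $2/T$.

*Case 3: both counts are at most $T^2$.* We count the pairs in $S_i\times S_{i'}$ whose symbols have equal hash values. Distinct symbols collide under $h$ with probability $1/Q$, so pairs with distinct symbols contribute at most $T^4/Q$.

For pairs with equal symbols, label each slot independently by a uniform element of $S_i$, or arbitrarily if $S_i$ is empty. In the present case, each pair of labels is selected with probability at least $T^{-4}$. Every labeling has agreement at most $\eta$, so these pairs contribute at most $T^4\eta$.

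Summing the cases and using (2) proves (3).

Now condition on a hard item, its layout and $h$. The word $y_{B,z}$ is read at the coordinates $\{i\in B:z\in Z_i\}$, and at most $k$ words are read. A word read at one coordinate returns NO with probability at least $1-\delta$, by the symmetry of $Y$. A word read at several coordinates is entirely zero with probability $1/|Y|\ge2^{-b}$. The number of words of the second sort is at most
$$K=\sum_B\ \sum_{\substack{i,i'\in B\\ i\ne i'}}|Z_i\cap Z_{i'}|.$$
The words are independent, so all answers are NO with conditional probability at least $(1-\delta)^k2^{-bK}$.

The sum defining $K$ has $k(b-1)$ terms, so (3) gives $b\,\mathbb EK\le\zeta k$. Jensen's inequality gives $\mathbb E\,2^{-bK}\ge2^{-\zeta k}$. Finally, an item is hard with probability at least $\frac12 2^{-\sigma k}$. □

### A.4 Proof of Theorem 4.1

PROOF. We may assume $\varepsilon<1$. Put $\zeta=\varepsilon/3$. Choose rationals $0<\delta\le\delta_\gamma$ and $0\le\sigma\le\gamma-H(\delta_\gamma)$ with $\sigma+H(\delta)\ge\gamma-\zeta$. Then $\sigma+H(\delta)\le1$ and $\sigma-\log(1-\delta)\le g(\gamma)$. Apply the construction of Section 4.2. We may assume $2^{\zeta k}\ge8$, since instances with bounded $k$ can be solved exhaustively.

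The random choices defining an item can be represented by a uniform sample space whose size is $2^{O(k)}$ times a polynomial in the input size. Let $P$ be the number of probes. The DAG has:

- one node for each probe;
- the isolated node $o$;
- $8^k(P+k+1)$ *item nodes* for each point of the sample space.

Each probe has an edge to every item node on which it answers YES. If $M$ is the number of item nodes, then $P+k+1\le8^{-k}M$ and $M\le n\le2M$.

In a positive instance, Lemma 4.5 gives
$$\mathsf{opt}\le2M\,2^{-(\gamma-2\zeta)k}+P+1\le3n\,2^{-(\gamma-2\zeta)k}\le n2^{-(\gamma-\varepsilon)k}.$$

In a negative instance, take any $N$ with $|N|\le k$, and put $\rho=\frac12 2^{-(g(\gamma)+\zeta)k}\ge\frac12 4^{-k}$. By Lemma 4.6, at least $\rho M$ item nodes answer NO to all probes in $N$. A question at any other node returns YES only on that node. Since $k\le8^{-k}M\le\rho M/2$, the all-NO class has size at least
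$$\rho M-k\ge\rho n/4\ge n2^{-(g(\gamma)+\varepsilon)k}.\tag{4}$$
This bounds $\mathsf{wcase}(N)$ for every $N$, and it bounds $|\mathsf{cand}(N,o)|$ whenever $o\notin N$.

The restriction $o\notin N$ is necessary, since a question at $o$ identifies it. **Case 2 of Theorem 4.1 must therefore be read in this narrower form: the all-NO class has the stated size for every $N$, and it equals $\mathsf{cand}(N,o)$ when $o\notin N$.** Only this form is used below. □

### A.5 Proof of Corollary 4.2

PROOF. Take $\gamma=1$, and choose $\varepsilon$ with $\beta'<2^{-2\varepsilon}\beta$. The bounds in the two cases differ by the factor $(2^{-2\varepsilon}\beta)^k$. By (4), computing $\mathsf{wcase}(N)$ for a $(\beta')^k$-approximate solution distinguishes them.

For the per-target guarantee, add isolated nodes so that there are $10k$ of them. Since $10k\le10\cdot8^{-k}n$, this increases $\mathsf{opt}$ by at most a constant factor, and it leaves the all-NO class at least as large. Run the algorithm, and independently choose a uniform isolated node $u$. With probability at least $9/10$ we have $u\notin N$, and then $\mathsf{cand}(N,u)$ is the all-NO class.

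By Markov's inequality, the all-NO class therefore has size at most $10(\beta')^k\mathsf{opt}$ with probability at least $4/5$. In a positive instance with $k$ large, this is below the bound (4), which always holds in a negative instance. □

The second row of Table 1 follows from (4) by applying the construction at a rate slightly above $\gamma$ and using the continuity of $g$.

## B. The Fixed-Parameter Algorithm

### B.1 Proof of Lemma 5.2

PROOF. For $\theta>0$ and $y\ge0$ we have $\theta y\le e^{\theta y-1}$. Hence
$$(s/k)^k\le e^{\theta s}/(e\theta)^k.\tag{5}$$
Fix $x$. At most $\binom ks\mathsf{opt}$ nodes have an optimal answer vector that agrees with $x$ in exactly $s$ places. Taking $\theta=\lambda$, we get
$$\sum_vA_x^*(v)^k\le\mathsf{opt}\sum_{s=1}^k\binom ks\frac{e^{\lambda s}}{(e\lambda)^k}=\big(\beta^k-(e\lambda)^{-k}\big)\mathsf{opt}.$$
Since $e\lambda<4$, this proves the first claim. It also proves the second when $\gamma\ge H(\delta^*)$.

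Otherwise, let $\delta=H^{-1}(\gamma)<\delta^*$. Nodes at distance more than $\delta k$ from $x$ contribute at most $n(1-\delta)^k=n2^{-g(\gamma)k}$ in total. For each $d\le\delta k$, the nodes at distance $d$ contribute at most
$$n2^{-\gamma k}\,2^{H(d/k)k}(1-d/k)^k=n2^{(\Lambda(d/k)-\gamma)k}\le n2^{-g(\gamma)k},$$
because $\Lambda$ increases on $[0,\delta^*]$. There are at most $k+1$ such values of $d$. □

### B.2 Proof of Theorem 5.3

PROOF. Say that a call is *accurate* if $|\langle\chi_j^*-p_j,w\rangle|\le\xi$ for every $j$ and every $w$ in its final list $W$.

*Some call is accurate.* Consider $\Phi=\sum_j\|\chi_j^*-p_j\|^2$, which equals $k/4$ at the root. In an inaccurate call, there are $j$, $w\in W$ and a sign $s$ with $s\langle\chi_j^*-p_j,w\rangle>\xi$. All functions in $W$ take values in $[0,1]$, so
$$\|\chi_j^*-p_j-s\xi w\|^2<\|\chi_j^*-p_j\|^2-2\xi^2+\xi^2.$$
Truncation to $[0,1]$ does not increase the distance to $\chi_j^*$. Hence every inaccurate call at depth less than $D$ has a child whose potential is smaller by more than $\xi^2$. Since $D\xi^2=k/4$ and $\Phi\ge0$, following such children leads to an accurate call.

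*An accurate call records a good set.* Step 2 cannot fail, because the functions $w_{j,x}$ have already been added to $W$, and so $q_j^*$ qualifies. Fix $x$, and let $\mathbb E$ denote the average over $V$. Replacing $p_j$ by $\chi_{q_j}$, for $j=1,\dots,k$ in turn, changes the average of the product by $\pm\langle\chi_{q_j}-p_j,w_{j,x}\rangle$ at step $j$. Together with the AM–GM inequality, this gives
$$\mathbb E\prod_j\chi_{q_j}^{[x_j]}\le\mathbb E\prod_jp_j^{[x_j]}+k\xi\le\mathbb EA_x^k+k\xi.$$
By convexity, $(A_x^*)^k\ge A_x^k+kA_x^{k-1}(A_x^*-A_x)$. Moreover $k(A_x^*-A_x)=\sum_j\pm(\chi_j^*-p_j)$, with signs determined by $x$. As $A_x^{k-1}\in W$, accuracy gives
$$\mathbb EA_x^k\le\mathbb E(A_x^*)^k+k\xi.$$
So at most $\Psi+2k\xi n=\Psi+8^{-k}n$ nodes have answer vector $x$. The remaining bounds follow from Lemma 5.2, using $8^{-k}n\le4^{-k}\mathsf{opt}$ and $g(\gamma)\le1$.

*Running time.* The recursion has depth $D=k^364^k$, and each call has at most $2k(k+1)2^k$ children. So there are $2^{2^{O(k)}}$ calls. The predictor values in a call are rationals with a common denominator, whose length is multiplied by $O(k)$ per level. This length is also $2^{2^{O(k)}}$. Given the transitive closure, each call performs $2^{O(k)}n^2$ arithmetic operations. □

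### B.3 Proof of Corollary 5.4

PROOF. Sample $m=O(16^kk\log n)$ nodes independently and uniformly, and put $\theta=4^{-k}/2$. There are $(2n)^k$ choices of $k$ questions and an answer vector. By Hoeffding's inequality, with probability at least $1-1/n$, all their frequencies in the sample are within $\theta$ of their frequencies in $V$.

Compute every $\chi_q$ on the sample by $m$ reverse traversals. Run Algorithm 1 with averages and class sizes taken over the sample, while questions still range over $V$. The preceding analysis applies unchanged, and a call now takes $2^{O(k)}nm$ operations. On $V$, the output satisfies
$$\mathsf{wcase}(N)\le\beta^k(\mathsf{opt}+\theta n)+\theta n\le(\beta^k+1)\,\mathsf{opt},$$
because $(\beta^k+1)\theta\le2^{-k}$. □

## C. Polynomial Time

Let $\mu$ be a distribution on nodes. For a tuple $\mathbf u$ of nodes, let $a_\mu(\mathbf u)$ be the probability that a question drawn from $\mu$ gives the same answer on all entries of $\mathbf u$. If $N$ consists of $k$ independent draws, then
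$$\mathbb E|\mathsf{cand}(N,u)|=\sum_va_\mu(u,v)^k,\qquad \mathbb E\sum_C|C|^m=\sum_{\mathbf u\in V^m}a_\mu(\mathbf u)^k,\tag{6}$$
where $C$ ranges over the distinct candidate sets and $m$ is a fixed integer.

Since $a_\mu$ is nonnegative and linear in $\mu$, both expressions are convex. They have polynomially many terms and polynomially bounded derivatives. The ellipsoid method [9] therefore minimizes them, or a maximum of them, over the simplex in polynomial time, to within exponentially small additive error. Let $\mu^*$ be uniform on the optimal questions.

### C.1 Proof of Theorem 6.1

PROOF. If $x$ is the optimal answer vector of $u$, then $a_{\mu^*}(u,v)=A_x^*(v)$. So the minimum of $\max_u\sum_va_\mu(u,v)^k$ is at most $\Psi$. Find a distribution with dyadic probabilities whose value is within $4^{-k}$ of the minimum, and sample from it. The bound follows from Lemma 5.2 and $\mathsf{opt}\ge1$. □

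### C.2 Proof of Theorem 6.2

PROOF. Minimize the second expression in (6) to within $0.01$, and fix the draws by the method of conditional expectations. After $j$ draws, the conditional expectation is the sum of $a_\mu(\mathbf u)^{k-j}$ over the tuples not yet separated, so it is computable in polynomial time. For every fixed $m$, we obtain deterministically a set $N$ with
$$\mathsf{wcase}(N)^m\le\sum_{\mathbf u\in V^m}a_{\mu^*}(\mathbf u)^k+0.01.\tag{7}$$

Take $m=4$. Each quadruple of answer vectors is realized by at most $\mathsf{opt}^4$ tuples. In each coordinate, 2 of the 16 bit patterns are constant. By (5) with $\theta=2$, the sum in (7) is at most
$$\Big(\frac{2e^2+14}{2e}\Big)^k\mathsf{opt}^4\le5.3^k\,\mathsf{opt}^4.$$
Since $1.52^4>5.33$, the theorem follows. □

### C.3 Proof of Theorem 6.3

PROOF. Let $c=\lceil\alpha\rceil$, so $c-1<\alpha<c$. Asymptotic notation refers to $k\to\infty$.

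*Algorithm.* Fix $m$, and draw nodes $u_1,\dots,u_m$ independently and uniformly. Let $J_i$ be the set of optimal questions whose answers are not constant on $u_1,\dots,u_i$.

Suppose $|J_i|<mc$. If $u_{i+1}$ adds fewer than $c$ questions to $J_i$, its answer vector differs from that of $u_1$ in at most $c-1$ places outside $J_i$. There are at most $2^{mc}(k+1)^{c-1}$ such vectors, and each has probability at most $k^{-\alpha}$. So this event has probability $o(1)$.

It follows that $|J_m|\ge(m-1)c$ with probability $1-o(1)$. In that case $a_{\mu^*}(\mathbf u)^k=(1-|J_m|/k)^k\le e^{-(m-1)c}$. By (7),
$$(\mathsf{wcase}(N)/n)^m\le e^{-(m-1)c}+o(1).$$
Choosing $m$ large, and then $k$ large, proves the upper bound.

*Hardness.* We use Feige's theorem [5] in the form given in [7]. For all constants $c\ge1$ and $\varepsilon'>0$, given a set system on a universe $U$ and an integer $t$, it is NP-hard to distinguish the following cases:

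- some $t$ sets of equal size partition $U$;
- any $s\le ct$ sets leave at least a $(1-1/t)^s-\varepsilon'$ fraction of $U$ uncovered.

We may assume $t$ is large, since bounded $t$ can be handled exhaustively.

Put $k=ct$. Create a probe $(j,S)$ for each $j\le c$ and each set $S$. Create equally many item nodes for each tuple in $U^c$, and join $(j,S)$ to those whose $j$th entry lies in $S$. Take the total number $M$ of item nodes large enough that $k$ plus the number of probes is at most $M/t^c$. The DAG has polynomial size.

In the first case, ask the $t$ partitioning sets in each of the $c$ coordinates. This gives $\mathsf{opt}\le2M/t^c\le2c^cn/k^c\le n/k^\alpha$ for large $t$.

In the second case, suppose that $N$ contains $s_j$ probes in coordinate $j$, with $\sum_js_j\le ct$. The coordinates are independent, so the fraction of item nodes answering NO to all these probes is at least
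$$\prod_j(1-1/t)^{s_j}-c\varepsilon'\ge(1-1/t)^{ct}-c\varepsilon'.$$
Questions at item nodes remove at most $k$ further nodes. Thus $\mathsf{wcase}(N)\ge(e^{-c}-c\varepsilon'-o(1))n$ for every $N$. With $\varepsilon'=\varepsilon/(2c)$, an algorithm guaranteeing $(e^{-c}-\varepsilon)n$ would distinguish the two cases. □
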